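\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{question}{Question}
\newtheorem{openquestion}{Open Question}

\newcommand{\E}{\mathop{\mathbf{E}}}
\newcommand{\var}{\mathbf{Var}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\eps}{\epsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calI}{\mathcal{I}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\calQ}{\mathcal{Q}}
\newcommand{\calR}{\mathcal{R}}
\newcommand{\calW}{\mathcal{W}}

\title{Solution-Samplers Beyond Bilinear Costs:\\
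A Characterization of Benign Policy-Gradient Landscapes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\small
Policy gradient is often used to train a model that samples solutions of a combinatorial problem. Caramanis, Fotakis, Kalavasis, Kontonis and Tzamos showed that such a model can have polynomially many parameters and no sub-optimal stationary points, provided that the cost is bilinear in polynomially many features and the solution features have variance in every direction. We replace this sufficient condition by necessary and sufficient ones, for all problems whose costs have polynomial description length. If the regularizer does not depend on the costs, as in their work, a benign landscape exists exactly when the problem can be solved by a discrete, non-oblivious local search. If the regularizer may also subtract the loss of a second sampler, a benign landscape exists exactly when the problem can be solved by any algorithm from polynomially many approximate cost comparisons. The two classes of problems are different. Our landscapes have no sub-optimal local minima, saddle points or plateaus, so policy gradient succeeds in polynomially many steps from every initialization. The results cover Makespan Scheduling, Set Cover and weighted Max-SAT, for which bilinear features provably need exponential dimension.
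\end{abstract}

\section{Introduction}

One way to attack a combinatorial problem with gradient descent is to parameterize a distribution over solutions and to lower its expected cost by policy gradient \cite{bello}. Whether this works depends on the parameterization. One parameter per solution gives a linear objective of exponential dimension, while small models such as product distributions have bad local minima.

Caramanis et al.\ \cite{cfkkt} proved that a small model and a good landscape can coexist. Their theorem assumes that the cost of solution $s$ on instance $I$ is $\psi_\calI(I)^\top M\psi_S(s)$, for an unknown matrix $M$ and known feature maps of polynomial dimension and norm. It also assumes that $\psi_S$ has inverse-polynomial variance in all directions under the uniform distribution. We call these two requirements the \emph{bilinear assumption} and the \emph{variance assumption}. The authors point to Satisfiability as a problem for which they know no suitable features.

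This paper determines which problems have such a parameterization. The answer involves neither features nor linearity.

\subsection{Our Framework}

We work in the setting of \cite{cfkkt}, and make explicit what the designer of the model knows. The solution space $S$ and the instance space $\calI$ are finite and are indexed by a size parameter $n$, with $\log|\calI|\le\poly(n)$. An \emph{environment} $e=(\calR,L)$ consists of a prior $\calR$ on $\calI$ and a cost $L:S\times\calI\to[0,1]$. A \emph{policy} $\pi$ assigns to each instance $I$ a distribution $\pi(\cdot;I)$ on $S$. We write
\[
\calL(\pi)=\E_{I\sim\calR}\ \E_{s\sim\pi(\cdot;I)}[L(s;I)],\qquad
\opt=\E_{I\sim\calR}\Big[\min_{s\in S}L(s;I)\Big].
\]
A \emph{problem} is a set $\calE$ of environments. The designer knows $\calE$. The actual environment is accessed only by drawing instances and calling an oracle for $L(s;I)$. This matches the construction of \cite{cfkkt}, which depends on neither $M$ nor $\calR$. A designer who knew $L$ could simply output an optimal solution.

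\paragraph{Solution Generators.}
A generator is a family of policies $p(w)$, and we put $\calL(w)=\calL(p(w))$. The parameter $w=(x,\vartheta)$ ranges over $\calW=\calW_0\times\R$, where $\calW_0$ is compact and convex. The coordinate $\vartheta$ is an angle: all functions of $w$ are periodic in it, and a generator need not use it. Gradients are taken within the affine hull of $\calW$. We train on the objective
\begin{equation}\label{eq:objective}
J(w)=\calL(w)+\E_{I\sim\calR}[r(w;I)]-\beta\,\calL(p'(w)),\qquad \beta\in[0,1].
\end{equation}
The designer chooses $r$, $\beta$ and the second family of policies $p'$. If $\beta=0$ we call the regularizer \emph{cost-free}. The entropy regularizer of \cite{cfkkt} is of this kind. We call the last term of \eqref{eq:objective} the \emph{contrast term}. Its gradient is estimated by the usual policy gradient formula, with one more oracle call.

Stationarity is measured by
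\[
G(w)=|\partial_\vartheta J(w)|+\max_{x'\in\calW_0}\nabla_xJ(w)\cdot(x-x'),
\]
which vanishes exactly at the fixed points of projected gradient descent. Throughout, $K$ is a positive integer and $0<\eps\le1/4$.

\begin{definition}[Benign Generator]\label{def:benign}
A generator with objective \eqref{eq:objective} is \textbf{$(\eps,K)$-benign} for $\calE$ if the following hold at every $w\in\calW$ and in every environment of $\calE$.
\begin{enumerate}
\item \emph{(Size)} The dimension and the diameter of $\calW_0$ are at most $K$, and the period lies in $[1,K]$.
\item \emph{(Regularity)} For each instance, $p,p',r$ are continuously differentiable, $|r|\le K$, $\|\nabla r\|_2\le K$, and $\sum_s\|\nabla p(s;I;w)\|_2^2/p(s;I;w)\le K$ (with $0/0=0$), and likewise for $p'$. The gradient $\nabla J$ is $K$-Lipschitz.
\item \emph{(No Bad Stationary Points)} If $G(w)\le1/K$, then $\calL(w)\le\opt+\eps$.
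\end{enumerate}
\end{definition}

Item 2 says that the objective is smooth and the policy gradient estimator has bounded variance. Applying Item 3 at a minimizer of $J$ shows that a benign generator is \emph{complete} in the sense of \cite{cfkkt}: it contains an $\eps$-optimal policy. We say that a problem \emph{has benign generators} if it has one for all $n$ and $\eps$ with $K=\poly(n,1/\eps)$. The same convention applies to the other objects with parameters $(\eps,K)$ below.

\begin{question}\label{q:main}
Which problems have benign generators?
\end{question}

\subsection{Our Results}

\paragraph{Our Contributions.}
\begin{itemize}
\item We answer Question~\ref{q:main} for all problems of polynomial description length, both with and without the contrast term (Theorem~\ref{thm:main}).
\item The main step converts an arbitrary discrete local search into a smooth landscape without creating any bad stationary point, not even a saddle (Proposition~\ref{prop:lift}).
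\item For linear costs we give a direct construction that keeps the parameter count of \cite{cfkkt} and drops the variance assumption (Theorem~\ref{thm:linear}).
\item We obtain benign generators for three problems that satisfy the bilinear assumption for no choice of features (Section~\ref{sec:apps}).
\end{itemize}

Our one standing assumption bounds description length.

\begin{assumption}[Succinct Costs]\label{ass:succinct}
For every $\zeta\in(0,1)$ there is a set $\calN$ of functions $S\times\calI\to[0,1]$ with $\log|\calN|\le\poly(n,1/\zeta)$, such that every cost in $\calE$ is uniformly within $\zeta$ of a member of $\calN$.
\end{assumption}

\begin{remark}[Scope of the Assumption]
Assumption~\ref{ass:succinct} holds whenever the unknown part of the cost is determined by polynomially many bits. It also follows from the bilinear assumption, by taking a net of the matrices $M$. It places no restriction on the priors.
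\end{remark}

The characterization uses two discrete notions. The first is a statistical query algorithm \cite{kearns}. The second is a form of non-oblivious local search \cite{kmsv}, in which the quantity being improved may differ from the cost of the output.

\begin{definition}[Learner]
A \textbf{query} $Q=(\pi,\pi',r)$ consists of two policies and a function $r:\calI\to[-1,1]$. Its value is $Q(e)=\calL(\pi)-\calL(\pi')+\E_I[r(I)]$. An \textbf{$(\eps,K)$-learner} is a deterministic algorithm that asks at most $K$ adaptive queries and outputs a policy. In every environment of $\calE$, if all answers are within $1/K$ of the true values, the output has loss at most $\opt+\eps$. The learner has \textbf{$m$ rounds} if it asks its queries in $m$ batches, each depending only on the answers to earlier batches.
\end{definition}

\begin{definition}[Local Search]\label{def:ls}
An \textbf{$(\eps,K)$-local search} has at most $2^K$ states. Each state $u$ has at most $K$ neighbors, an output policy $o_u$, and a potential
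\begin{equation}\label{eq:potential}
F_e(u)=\calL(\pi_u)+\E_I[r_u(I)]-\beta\,\calL(\pi'_u),\qquad |r_u|\le K,\quad\beta\in[0,1].
\end{equation}
The neighbors and $o_u,\pi_u,\pi'_u,r_u,\beta$ do not depend on $e$. A state is \textbf{locally optimal} if $F_e(u')>F_e(u)-1/K$ for all its neighbors $u'$. We require $\calL(o_u)\le\opt+\eps$ for every $e\in\calE$ and every locally optimal $u$. The search is \textbf{positive} if $\beta=0$.
\end{definition}

\begin{theorem}[Characterization]\label{thm:main}
Let $\calE$ satisfy Assumption~\ref{ass:succinct}.
\begin{enumerate}
\item $\calE$ has benign generators with cost-free regularizers if and only if it has positive local searches. This is the case whenever it has learners with $O(1)$ rounds.
\item $\calE$ has benign generators, with a contrast term allowed, if and only if it has learners.
\end{enumerate}
In both cases the generators can be chosen so that $|J(w)-\calL(w)|\le\eps$ for all $w$. Projected stochastic policy gradient, started at any point of $\calW$, then reaches $\E[\calL(w_T)]\le\opt+4\eps$ with $\poly(n,1/\eps)$ steps and oracle calls.
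\end{theorem}

For a single instance with discrete costs, the second condition is ordinary black-box complexity.

\begin{corollary}\label{cor:blackbox}
Suppose that $|\calI|=1$, that $\log|\calE|\le\poly(n)$, and that all costs are multiples of $1/q$ for an integer $q\le\poly(n)$. Then $\calE$ has benign generators if and only if some randomized algorithm finds an optimal solution, with probability at least $1/2$, using $\poly(n)$ calls to the exact cost oracle.
\end{corollary}

So if any model and any training method solve such a problem with polynomially many oracle calls, then there is a model on which plain policy gradient solves it from every starting point.

\begin{remark}[Number of Parameters]
Compression in \cite{cfkkt} means description size $\poly(n,\log(1/\eps))$, whereas Theorem~\ref{thm:main} gives $\poly(n,1/\eps)$. The two agree for $\eps\ge1/\poly(n)$. At our level of generality the dependence on $1/\eps$ is unavoidable (Proposition~\ref{prop:limits}). For linear costs the next theorem removes it.
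\end{remark}

\begin{theorem}[Linear Costs]\label{thm:linear}
Fix $c\in\R$, $B\ge1$ and $\psi:S\times\calI\to\R^d$ with $\|\psi\|_2\le B$. Let $\calE$ consist of all priors and all $[0,1]$-valued costs $L(s;I)=c+\theta\cdot\psi(s,I)$ with $\|\theta\|_2\le1$. Then $\calE$ has an $(\eps,\poly(d,B,1/\eps))$-benign generator whose parameter space is the unit ball of $\R^d$. Its regularizer is cost-free, and $|J-\calL|\le\eps$.
\end{theorem}

Taking $\psi$ proportional to $\psi_\calI\otimes\psi_S$ and rescaling the costs gives the main theorem of \cite{cfkkt} without the variance assumption.

\begin{remark}[Computation]
Like \cite{cfkkt}, we count parameters and gradient steps, and we also count oracle calls. We do not bound the time needed to draw a sample or to evaluate the regularizer, which may be exponential. The polynomials in Theorem~\ref{thm:main} are large and have not been optimized.
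\end{remark}

\subsection{Related Work}

\paragraph{Landscapes of Policy Gradient.}
The closest work is \cite{cfkkt}. From it we take the framework, and the fast/slow mixture used for Theorem~\ref{thm:linear}. Global convergence is also known for tabular softmax policies \cite{agarwal,mei}, for policy classes with closure properties \cite{bhandari}, and for log-linear policies under conditions on the features \cite{chen}. These are sufficient conditions for given parameterizations. We know of no earlier characterization of when a benign parameterization exists.

\paragraph{Universality of Gradient Descent.}
Abbe and Sandon \cite{abbesandon} and Abbe et al.\ \cite{akmss} show that gradient descent on a suitable model can simulate supervised learning algorithms. Their simulations start from a designed initialization and make no claim about the rest of the landscape. Feldman \cite{feldman} turns statistical query learners for a fixed distribution into monotone discrete improvement procedures for the quadratic loss. We use his device of running the learner on answers taken from the current hypothesis, together with a multiplicative weights potential in the style of \cite{hardtrothblum}.

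\paragraph{Discrete and Continuous Local Search.}
Fearnley et al.\ \cite{cls} embed discrete search problems in smooth functions to prove that finding stationary points is hard. Banerjee et al.\ \cite{banerjee} give a relaxation of Ising problems that preserves one-flip local minima. In our setting one construction must serve all unknown costs, depend linearly on them, and exclude bad saddles too. Our compression step combines sparse approximation by sampling \cite{althofer} with randomly shifted clustering \cite{mpx}. Lipschitz encoders are derived from covering numbers, for a different purpose, in \cite{cdpw}.

\section{Combinatorial Applications}\label{sec:apps}

Under the bilinear assumption, all the functions $s\mapsto L(s;I)$ lie in one linear space of polynomial dimension. In each of the following problems they span dimension $2^{\Omega(n)}$. Proofs are in Appendix~\ref{app:apps}.

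\paragraph{Makespan Scheduling.}
There are $n$ jobs with hidden, polynomially bounded integer sizes, and at least two identical machines. The oracle returns only the largest load of a schedule. One round of $n$ queries determines an optimal schedule, so there are benign generators with cost-free regularizers.

\paragraph{Set Cover.}
The instance lists the prices of $n$ sets and is drawn from an unknown prior. The sets themselves are hidden. The oracle returns the price of a selection plus a penalty for each uncovered element. The set system can be reconstructed adaptively \cite{coverage}, so there are benign generators with a contrast term.

\paragraph{Satisfiability.}
The instance is a CNF formula with $m$ clauses of unrestricted width and hidden clause weights. The features sought in \cite{cfkkt} do not exist. Nevertheless, Theorem~\ref{thm:linear} gives a benign generator with $m$ parameters. If the clauses are hidden as well, Corollary~\ref{cor:blackbox} shows that there are no benign generators.

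\section{Optimization Landscape}\label{sec:landscape}

This section describes informally how a local search becomes a landscape. We describe the state of the generator by a distribution $\mu$ over states of the search, and aim to decrease the average potential $F(\mu)$.

\paragraph{Obstacle I: Saddles Between Basins.}
A local search may have many good local optima, reached along different branches. If we interpolate its potential, the basins of these optima meet at saddle points, which may be far from optimal. Taking mixtures of states removes the barriers, since $F(\mu)$ is linear. However, a mixture with polynomially many components can run out of room for a better one.

\paragraph{Solution I: A Ring of Slots.}
We keep the components in $N$ slots on a circle and let $\vartheta$ be a pointer. The weight of a slot decays exponentially with its distance behind the pointer. Advancing the pointer drops the oldest slot, whose weight is negligible, and raises the weight of a new one. All other weights shrink by a common factor. Hence $\partial_\vartheta J$ is essentially a positive multiple of the potential of the new slot minus $F(\mu)$. It is negative whenever the new slot beats the average, whatever the other slots contain.

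\paragraph{Obstacle II: Choosing the New Component.}
The new slot should hold an improving neighbor of a typical state of $\mu$. This choice must be smooth in $\mu$, must not use the unknown costs, and must fit into one slot although $\mu$ occupies $N$ of them.

\paragraph{Solution II: A Smooth List of Proposals.}
By Assumption~\ref{ass:succinct}, a small sample from $\mu$ has nearly the same average potential as $\mu$ in all environments at once. We select such a sample by a randomly perturbed softmax and list its neighbors. One softmax is ambiguous near ties, but among polynomially many, one is unambiguous at each $\mu$. Each slot stores the whole list, together with a probability vector that selects an entry. The gradient with respect to this vector finds the good entry.

\paragraph{Obstacle III: Resistance to Overwriting.}
The list is copied into the slots near the pointer by a quadratic penalty. As the pointer advances, this penalty is switched on for a slot with stale contents. That raises the objective and could stop the pointer.

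\paragraph{Solution III: Overwriting at Zero Weight.}
We switch the penalty on while the slot has weight zero, using a coefficient $h$ with $(h')^2\le2h$. If the slot is at distance $d$ from the list, stationarity in its own coordinates makes $hd^2$ tiny. The resistance $h'd^2$ is then tiny too.

\section{Benign Samplers, Local Search and Learners}\label{sec:results}

Theorem~\ref{thm:main} follows from four propositions.

\paragraph{Lifting.} Our main structural result is proved in Appendices~\ref{app:complete}--\ref{app:opt}.

\begin{proposition}[Lifting]\label{prop:lift}
Under Assumption~\ref{ass:succinct}, an $(\eps,K)$-local search yields a $(4\eps,\poly(n,K,1/\eps))$-benign generator with $|J-\calL|\le2\eps$. If the search is positive, the regularizer is cost-free.
\end{proposition}

\paragraph{Necessity.} The converse is a discretization (Appendix~\ref{app:necessity}).

\begin{proposition}[Discretization]\label{prop:discretize}
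An $(\eps,K)$-benign generator yields an $(\eps,\poly(K))$-local search. If the regularizer is cost-free, the search is positive.
\end{proposition}

\paragraph{Learners.} A learner runs from a clean initial state, while a local search must recover from any state. Appendix~\ref{app:learners} relates the two.

\begin{proposition}[Learners and Local Search]\label{prop:learners}
\leavevmode
\begin{enumerate}
\item An $(\eps,K)$-local search yields an $(\eps,\poly(K))$-learner.
\item Under Assumption~\ref{ass:succinct}, an $(\eps,K)$-learner yields an $(\eps,\poly(n,K))$-local search.
\item An $(\eps,K)$-learner with $m$ rounds yields a positive $(\eps,(2K)^{O(m)})$-local search.
\end{enumerate}
\end{proposition}

\paragraph{Efficiently Optimizable.} The last step is a standard mini-batch analysis (compare \cite{ghadimi}), given in Appendix~\ref{app:convergence}.

\begin{proposition}[Convergence]\label{prop:sgd}
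Consider an $(\eps,K)$-benign generator with $|J-\calL|\le\eps$. Run projected stochastic policy gradient on $J$ from any point, with step size $1/(2K)$ and batch size $\lceil81K^6/\eps^2\rceil$. Then $\E[\calL(w_T)]\le\opt+4\eps$ for all $T\ge6K^5\eps^{-1}\ln(3/\eps)$.
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Propositions~\ref{prop:lift} (at accuracy $\eps/4$) and~\ref{prop:discretize} show that benign generators are equivalent to local searches, with cost-free regularizers corresponding to positive searches. Item 3 of Proposition~\ref{prop:learners} completes the first part, and Items 1 and 2 give the second. The final claim follows from Propositions~\ref{prop:lift} and~\ref{prop:sgd}.
\end{proof}

\paragraph{Limits.} The contrast term cannot be removed from the second part of Theorem~\ref{thm:main}, and the number of parameters cannot be made polylogarithmic in $1/\eps$ (Appendix~\ref{app:necessity}).

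\begin{proposition}[Limits]\label{prop:limits}
There are single-instance problems satisfying Assumption~\ref{ass:succinct} with the following properties.
\begin{enumerate}
\item The first has learners, but every $(1/4,K)$-benign generator with a cost-free regularizer has $K=2^{\Omega(n)}$.
\item The second has one-round learners, but for $\eps\ge2^{-n}$ and any $K$, every $(\eps,K)$-benign generator has $\Omega(1/\eps)$ parameters.
\end{enumerate}
\end{proposition}

\section{Conclusion}

For problems with succinct costs, asking for a smooth landscape free of bad stationary points is no more restrictive than asking for a discrete local search. With a contrast term it is no more restrictive than asking for a query algorithm. The lifting uses sums over a net of all possible costs, which leaves a computational question.

\begin{openquestion}
Suppose that the neighbors, policies and functions $r_u$ of a local search are computable in polynomial time. Is there a benign generator whose gradient steps also take polynomial time?
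\end{openquestion}

\appendix

\section{Preliminaries and Notation}\label{app:prelim}

Fix $\zeta$, let $\calN$ be the net of Assumption~\ref{ass:succinct}, and put $\Omega=\calI\times\calN$. Then $\ln|\Omega|\le\poly(n,1/\zeta)$. We regard $\omega=(I,L')\in\Omega$ as the environment with cost $L'$ and prior concentrated on $I$. It need not belong to $\calE$.

For $e=(\calR,L)\in\calE$, choose $L'\in\calN$ within $\zeta$ of $L$, and let $\lambda_e$ be the law of $(I,L')$ for $I\sim\calR$. If $f$ is the value of a query or a potential of the form \eqref{eq:potential}, viewed as a function of the environment, then
\begin{equation}\label{eq:net}
\Big|f(e)-\E_{\omega\sim\lambda_e}[f(\omega)]\Big|\le2\zeta .
\end{equation}
We omit the subscript of $F_e$ when the environment is fixed. For a real vector $\mu$ indexed by states, we write $F(\mu)=\sum_z\mu(z)F(z)$. Appendices~\ref{app:complete}, \ref{app:compress} and \ref{app:construction}--\ref{app:stationary} share their notation, and there ``polynomial'' means $\poly(n,K,1/\eps)$. Elsewhere, auxiliary symbols are local to each proof.

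\section{Completeness}\label{app:complete}

We first modify the local search so that its potential is close to the loss of the policy that it plays. Put
\[
\ell=2K,\qquad \delta=\frac{\eps}{K(K+1)},\qquad \zeta=\frac{\delta}{30}.
\]

\begin{lemma}[Normal Form]\label{lem:normal}
Given an $(\eps,K)$-local search, we can assign to each $z\in\{0,1\}^\ell$ a list of $K+1$ neighbors and a potential of the form \eqref{eq:potential} such that:
\begin{enumerate}
\item $|F_e(z)-\calL(\pi_z)|\le\eps$ in every environment $e$, whether or not $e\in\calE$;
\item for every $e\in\calE$, each $z$ has a neighbor $z'$ with $F_e(z')\le\max\{F_e(z)-\delta,\ \opt+2\eps\}$.
\end{enumerate}
If the given search is positive, the new potentials have $\beta=0$.
\end{lemma}

\begin{proof}
Let $F^0$ be the given potential. By duplicating states and listing a state as its own neighbor, assume that the states are the strings in $\{0,1\}^K$ and that each has exactly $K$ neighbors. Let $b=\eps/(K+1)$. For a pair of states $z=(u,v)$ define
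\[
F(z)=bF^0(u)+(1-b)\calL(o_v).
\]
This has the form \eqref{eq:potential} with $\pi_z=b\pi_u+(1-b)o_v$, with $r_z=br_u$, and with $\beta$ multiplied by $b$. Item 1 follows from $b(K+1)=\eps$.

The neighbors of $(u,v)$ are $(u,u)$ and the pairs $(u',v)$ with $u'$ a neighbor of $u$. If $u$ is not locally optimal, some $(u',v)$ lowers $F$ by at least $b/K=\delta$. If it is, then $F(u,u)\le b(K+1)+\opt+\eps=\opt+2\eps$.
\end{proof}

In the rest of the proof of Proposition~\ref{prop:lift}, states and potentials are those of Lemma~\ref{lem:normal}. All potentials lie in $[-\eps,1+\eps]$.

\section{Compression}\label{app:compress}

The next lemma summarizes any distribution over states by a short list that depends smoothly on it.

\begin{lemma}[Proposal Map]\label{lem:proposal}
There are a polynomially bounded $C$ and a smooth map $P=(P_1,\dots,P_C)$ from $\R^{\{0,1\}^\ell}$ to $([0,1]^\ell)^C$ with the following properties.
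\begin{enumerate}
\item The first and second derivatives of $P$ are polynomially bounded, for the $1$-norm on the domain and the Euclidean norm on the range.
\item For every distribution $\mu$ on $\{0,1\}^\ell$ and every $e\in\calE$, there are $j\in[C]$ and a state $z^\star$ with
\[
\|P_j(\mu)-z^\star\|_1\le\zeta,\qquad F_e(z^\star)\le\max\{F_e(\mu)-23\zeta,\ \opt+2\eps\}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Two nets.} Take $\Omega$ from Appendix~\ref{app:prelim} and write $\|\mu\|_\Omega=\max_{\omega}|F_\omega(\mu)|$, so that $\|\mu\|_\Omega\le2\|\mu\|_1$. Identify a tuple of states with its empirical distribution. For $\alpha\in(0,1)$, let $A(\alpha)$ be the set of all tuples of length $\lceil2\alpha^{-2}\ln(4|\Omega|)\rceil$. Draw such a tuple independently from a distribution $\mu$. By Hoeffding's inequality and a union bound over $\Omega$, it is within $\alpha$ of $\mu$ in $\|\cdot\|_\Omega$ with probability at least $1/2$. So $A(\alpha)$ is an $\alpha$-net of the distributions. Put
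\[
A=A(\zeta),\qquad \kappa=\frac{\ln(|A||\Omega|)}{\zeta},\qquad A'=A(1/\kappa).
\]
Then $1/\kappa\le\zeta$, and $\ln|A|$, $\kappa$ and $\ln|A'|$ are polynomially bounded.

\emph{Scores.} For $\sigma\in A$ define
\[
c_\sigma(\mu)=-\ln\sum_{\omega\in\Omega}\exp\big(\kappa(F_\omega(\sigma)-F_\omega(\mu))\big).
\]
This function is $\kappa$-Lipschitz for $\|\cdot\|_\Omega$. Call $\sigma$ \emph{good} for a distribution $\mu$ if $F_\omega(\sigma)\le F_\omega(\mu)+2\zeta$ for all $\omega$. A tuple within $\zeta$ of $\mu$ is good and has $e^{c_\sigma}\ge e^{-\kappa\zeta}/|\Omega|$. The tuples that are not good contribute at most $|A|e^{-2\kappa\zeta}=e^{-\kappa\zeta}/|\Omega|$ to $\sum_\sigma e^{c_\sigma}$. So the good tuples contribute at least half of this sum.

\emph{Isolating a winner.} Let $\xi=(\xi_\sigma)_{\sigma\in A}$ be independent standard Gumbel variables. Say that $\sigma$ \emph{wins by $t$} if $c_\sigma+\xi_\sigma\ge c_{\tau}+\xi_{\tau}+t$ for all $\tau\ne\sigma$. By the Gumbel-max identity, $\sigma$ wins by $3$ with probability
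\[
\frac{e^{c_\sigma-3}}{e^{c_\sigma-3}+\sum_{\tau\ne\sigma}e^{c_\tau}}\ \ge\ e^{-3}\frac{e^{c_\sigma}}{\sum_\tau e^{c_\tau}}.
\]
These events are disjoint, so some good tuple wins by $3$ with probability at least $e^{-3}/2>1/41$. By a union bound we can fix $m=\lceil41\ln|A'|\rceil+1$ vectors $\xi^1,\dots,\xi^m$ such that, at every $\mu'\in A'$, a tuple good for $\mu'$ wins by $3$ under at least one of them.

Now let $\mu$ be any distribution and choose $\mu'\in A'$ within $1/\kappa$ of it. Passing from $\mu'$ to $\mu$ changes each score by at most $1$. Hence there are $k\in[m]$ and $\sigma^\star\in A$ such that $\sigma^\star$ wins by $1$ at $\mu$ under $\xi^k$, and
\begin{equation}\label{eq:winner}
F_\omega(\sigma^\star)\le F_\omega(\mu)+3\zeta\qquad\text{for all }\omega\in\Omega.
\end{equation}

\emph{The map.} Let $\mathrm{list}(\sigma)$ be the list of the $K+1$ neighbors of every entry of $\sigma$, written as bit strings. Put $H=\ln(\ell|A|/\zeta)$, and let $P(\mu)$ be the concatenation over $k\in[m]$ of the averaged lists
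\[
\frac{\sum_{\sigma}\exp\big(H(c_\sigma(\mu)+\xi^k_\sigma)\big)\,\mathrm{list}(\sigma)}{\sum_{\sigma}\exp\big(H(c_\sigma(\mu)+\xi^k_\sigma)\big)}.
\]
The first two derivatives of log-sum-exp, and those of a softmax average of numbers in $[0,1]$, are means and centered moments of order at most three. They are therefore bounded by absolute constants with respect to the sup norm, whatever the number of terms. So each coordinate of $P$ has first derivative $O(H\kappa)$ and second derivative $O(H^2\kappa^2)$. This proves Item 1.

For Item 2, take the block $k$ in which $\sigma^\star$ wins by $1$. The other tuples have total weight at most $|A|e^{-H}=\zeta/\ell$. So each entry of this block is within $\zeta$, in the $1$-norm, of the corresponding entry of $\mathrm{list}(\sigma^\star)$. Averaging \eqref{eq:winner} over $\lambda_e$ and using \eqref{eq:net} twice gives $F_e(\sigma^\star)\le F_e(\mu)+7\zeta$. Some entry $z$ of $\sigma^\star$ thus has $F_e(z)\le F_e(\mu)+7\zeta$. Let $z^\star$ be the neighbor of $z$ given by Lemma~\ref{lem:normal}, and recall that $\delta=30\zeta$.
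\end{proof}

\section{Efficiently Optimizable}\label{app:opt}

\subsection{The Generator}\label{app:construction}

Let $K_P\ge1$ be a polynomial bound on $\|\partial P/\partial\mu(z)\|_2$, valid for all $z$ and $\mu$. Define
\[
D=C\ell,\quad \Lambda=\frac{\zeta}{6DK_P},\quad \frac1\gamma=\Big\lceil\frac{20\ell^2}{\Lambda\zeta^2}\Big\rceil,\quad
N=6+\Big\lceil\frac{\ln(1/\zeta)}{\gamma}\Big\rceil,\quad \eta=\frac{\zeta}{2\ell},\quad g=\frac{\zeta^2}{8N^2}.
\]
These numbers and their inverses are polynomially bounded. Note that $\Lambda D\le1$ and $g\le\gamma\le1/10$.

\paragraph{Slots.}
Slot $i\in[N]$ holds a list $X_i=(X_{i,1},\dots,X_{i,C})\in([0,1]^\ell)^C$ and a probability vector $y_i$ on $[C]$. The set $\calW_0$ is the product of these cubes and simplices. A slot defines a distribution $\nu(X_i,y_i)$ over states. First draw $j$ with probability $(1-\eta)y_{i,j}+\eta/C$. Then draw $\ell$ independent bits whose means are the coordinates of $(1-\eta)X_{i,j}+\eta/2$.

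\paragraph{Weights.}
Let $\rho(t)=\int_{-\infty}^t\max\{0,1-|v-1|\}\,dv$. This ramp is $0$ for $t\le0$ and $1$ for $t\ge2$. Its derivative is Lipschitz, and
\begin{equation}\label{eq:ramp}
\rho'(t)^2\le2\rho(t),\qquad \sum_{i\in\mathbb Z}\rho'(t+i)=1,\qquad 1-\rho(t)=\rho(2-t).
\end{equation}
The \emph{age} of slot $i$ is $t_i=(\vartheta-i)\bmod N\in[0,N)$. For $t\in[0,N]$ put
\[
h(t)=\rho(t)-\rho(t-4),\qquad \chi(t)=\rho(t-2)-\rho(t-N+2).
\]
The function $h$ rises on $[0,2]$, equals $1$ on $[2,4]$, falls on $[4,6]$, and then vanishes. The function $\chi$ vanishes on $[0,2]$, rises on $[2,4]$, equals $1$ on $[4,N-2]$, and falls on $[N-2,N]$. Both vanish with their derivatives at $0$ and $N$. The weight of slot $i$ is
\[
a_i=\frac{e^{-\gamma t_i}\chi(t_i)}{Z},\qquad Z=\sum_{i=1}^Ne^{-\gamma t_i}\chi(t_i).
\]
Exactly $1/\gamma$ ages lie in $[4,4+1/\gamma)$, and each contributes at least $e^{-1.4}>1/5$ to $Z$. Therefore
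\begin{equation}\label{eq:weights}
\frac1{5\gamma}\le Z\le N,\qquad a_i\le5\gamma.
\end{equation}

\paragraph{Generator and objective.}
Let $\mu(w)=\sum_ia_i\,\nu(X_i,y_i)$. The generator $p(w)$ draws $z\sim\mu(w)$ and then samples from $\pi_z$. The family $p'(w)$ does the same with $\pi'_z$. Put
\begin{equation}\label{eq:J}
J(w)=F(\mu(w))+\frac\Lambda2\sum_{i=1}^Nh(t_i)\,\|X_i-P(\mu(w))\|_2^2 .
\end{equation}
The penalty in \eqref{eq:J} does not depend on the environment. So $J$ has the form \eqref{eq:objective}, where $r(w;I)$ is $\E_{z\sim\mu(w)}[r_z(I)]$ plus the penalty and $\beta$ comes from Lemma~\ref{lem:normal}. In particular, the regularizer is cost-free if the search is positive. At most six slots have $h(t_i)\ne0$, so the penalty is at most $3\Lambda D\le\zeta$. Hence $|J-\calL|\le\eps+\zeta\le2\eps$.

\subsection{Size and Regularity}

Item 1 of Definition~\ref{def:benign} holds with a polynomial bound, the period being $N$. The weights $a_i$ have polynomially bounded and polynomially Lipschitz derivatives in $\vartheta$, because $Z\ge1$. Every first or second partial derivative of $\nu$ has $1$-norm at most $4$. So $w\mapsto\mu(w)$ has a polynomially bounded and polynomially Lipschitz derivative in the $1$-norm. With Item 1 of Lemma~\ref{lem:proposal}, the chain rule gives the required bounds on $r$, $\nabla r$ and the Lipschitz constant of $\nabla J$.

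It remains to bound the Fisher information $\sum_s\|\nabla p\|_2^2/p$. Both $p$ and $p'$ are obtained from the random triple $(i,j,z)$ by a kernel independent of $w$. By Cauchy--Schwarz it suffices to bound the Fisher information of this triple. Its log-probability has partial derivatives at most $C/\eta$ in absolute value for the coordinates of the $y_i$, and at most $2/\eta$ for those of the $X_i$. For $\vartheta$, put $\alpha(t)=e^{-\gamma t}\chi(t)$. By \eqref{eq:ramp} we have $(\chi')^2\le2\chi$, and so $(\alpha')^2\le5\alpha$. Thus
\[
\sum_i\frac{(\partial_\vartheta a_i)^2}{a_i}=\frac1Z\sum_i\frac{\alpha'(t_i)^2}{\alpha(t_i)}-\Big(\frac{\partial_\vartheta Z}{Z}\Big)^2\le5N .
\]

\subsection{No Bad Stationary Points}\label{app:stationary}

\begin{lemma}\label{lem:stationary}
In every environment of $\calE$, if $G(w)\le g$ then $F(\mu(w))\le\opt+2\eps+\delta$.
\end{lemma}

Since $\calL(w)\le F(\mu(w))+\eps$ and $\delta\le\eps$, this lemma completes the proof of Proposition~\ref{prop:lift}.

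\begin{proof}
Suppose that $G(w)\le g$ and $F(\mu)>\opt+2\eps+\delta$, where $\mu=\mu(w)$. Write $\bar P=P(\mu)$ and $d_i=\|X_i-\bar P\|_2\le\sqrt D$. We show that $\partial_\vartheta J(w)<-g$, which is a contradiction.

\emph{Step 1: freezing the proposals.} The partial derivative of the penalty with respect to $\mu(z)$ is
\[
\Xi(z)=-\Lambda\sum_ih(t_i)\,(X_i-\bar P)\cdot\frac{\partial P}{\partial\mu(z)},\qquad |\Xi(z)|\le6\Lambda\sqrt D\,K_P\le\zeta .
\]
Put $\widetilde F=F+\Xi$. Any two values of $\widetilde F$ differ by at most $1+2\eps+2\zeta\le2$. By the chain rule, $\nabla J(w)$ is the gradient at $w$ of
\begin{equation}\label{eq:frozen}
\sum_ia_if_i+\frac\Lambda2\sum_ih(t_i)\|X_i-\bar P\|_2^2,\qquad f_i=\widetilde F(\nu(X_i,y_i)),
\end{equation}
with $\widetilde F$ and $\bar P$ held fixed. Let $\bar f=\sum_ia_if_i=\widetilde F(\mu)$, and take $j$ and $z^\star$ from Lemma~\ref{lem:proposal}. By our supposition $F(z^\star)\le F(\mu)-23\zeta$. Therefore
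\begin{equation}\label{eq:zstar}
\|\bar P_j-z^\star\|_1\le\zeta,\qquad \widetilde F(z^\star)\le\bar f-21\zeta .
\end{equation}

\emph{Step 2: new slots contain the proposals.} Replacing $X_i$ by $\bar P$ keeps the parameter in $\calW$, so
\[
\Lambda h(t_i)d_i^2+a_i\nabla_{X_i}f_i\cdot(X_i-\bar P)\le g .
\]
The partial derivative of $f_i$ in a coordinate of $X_{i,j'}$ is at most twice the probability of drawing $j'$, in absolute value. Hence $\|\nabla_{X_i}f_i\|_1\le2\ell$, and
\begin{equation}\label{eq:copy}
\Lambda h(t_i)d_i^2\le g+2\ell a_i\qquad\text{for every }i .
\end{equation}
Call slot $i$ \emph{new} if $t_i\in(2,4)$. There are at most two new slots, and they have $h(t_i)=1$. By \eqref{eq:weights} and \eqref{eq:copy}, a new slot has $d_i^2\le20\ell\gamma/\Lambda\le\zeta^2/\ell$. Thus $\|X_{i,j}-z^\star\|_1\le\sqrt\ell\,d_i+\zeta\le2\zeta$.

Let $\one_j$ be the probability vector concentrated on $j$, and put $f_i^\star=\widetilde F(\nu(X_i,\one_j))$. For a new slot, a sample from $\nu(X_i,\one_j)$ differs from $z^\star$ with probability at most $\eta+\ell\eta/2+2\zeta\le3\zeta$. With \eqref{eq:zstar} this gives
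\begin{equation}\label{eq:newgood}
f_i^\star\le\widetilde F(z^\star)+6\zeta\le\bar f-15\zeta\qquad\text{for every new slot }i .
\end{equation}

\emph{Step 3: new slots select well.} The function $f_i$ is affine in $y_i$, and $y_i$ can be replaced by $\one_j$. So $\Delta_i=\max\{0,f_i-f_i^\star\}$ satisfies $a_i\Delta_i\le g$, and also $\Delta_i\le2$. For a new slot, $\chi(t_i)=a_iZe^{\gamma t_i}\le2Na_i$. Using $(\chi')^2\le2\chi$, we obtain
\begin{equation}\label{eq:select}
\chi'(t_i)(f_i-f_i^\star)\le\sqrt{2\chi(t_i)\Delta_i^2}\le\sqrt{8Ng}\le\zeta\qquad\text{for every new slot }i .
\end{equation}

\emph{Step 4: overwriting offers little resistance.} We have $h'(t_i)>0$ only if $t_i\in(0,2)$, which holds for at most two slots. These have $a_i=0$, so \eqref{eq:copy} gives $\Lambda h(t_i)d_i^2\le g$. They also have $h'(t_i)^2\le2h(t_i)$ and $\Lambda d_i^2\le1$, so $\Lambda h'(t_i)d_i^2\le\sqrt{2g}$. Hence
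\begin{equation}\label{eq:erase}
\frac\Lambda2\sum_ih'(t_i)d_i^2\le\sqrt{2g}=\frac{\zeta}{2N}.
\end{equation}

\emph{Step 5: the pointer moves.} Recall that $a_i=\alpha(t_i)/Z$ and $\alpha'=-\gamma\alpha+e^{-\gamma t}\chi'$. We have $\sum_i(\partial_\vartheta a_i)f_i=Z^{-1}\sum_i\alpha'(t_i)(f_i-\bar f)$ and $\sum_i\alpha(t_i)(f_i-\bar f)=0$. Differentiating \eqref{eq:frozen} therefore gives
\[
Z\,\partial_\vartheta J(w)=\sum_ie^{-\gamma t_i}\chi'(t_i)(f_i-\bar f)+Z\,\frac\Lambda2\sum_ih'(t_i)d_i^2 .
\]
Only the new slots and those of age above $N-2$ contribute to the first sum.
\begin{itemize}
\item Over the new slots, the numbers $\chi'(t_i)$ are nonnegative and sum to $1$, and $1/2\le e^{-\gamma t_i}\le1$. By \eqref{eq:newgood} and \eqref{eq:select}, these slots contribute at most $-15\zeta/2+2\zeta$.
\item Over the slots of age above $N-2$, the numbers $|\chi'(t_i)|$ sum to $1$, and $e^{-\gamma t_i}\le\zeta$. These slots contribute at most $2\zeta$.
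\item The last term is at most $\zeta/2$, by \eqref{eq:weights} and \eqref{eq:erase}.
\end{itemize}
In total $Z\,\partial_\vartheta J(w)\le-3\zeta$. So $\partial_\vartheta J(w)\le-3\zeta/N<-g$.
\end{proof}

\subsection{Convergence}\label{app:convergence}

\begin{proof}[Proof of Proposition~\ref{prop:sgd}]
Let $\Delta(w)=J(w)-\opt-2\eps$. We have $\Delta\le1$ everywhere, and $\Delta\le0$ where $G\le1/K$. Hence $\Delta\le KG$ everywhere.

Draw $I\sim\calR$, $s\sim p(\cdot;I;w)$ and $s'\sim p'(\cdot;I;w)$. The vector
\[
L(s;I)\nabla\ln p(s;I;w)+\nabla r(w;I)-\beta L(s';I)\nabla\ln p'(s';I;w)
\]
has mean $\nabla J(w)$, since finite Fisher information forces $\nabla p=0$ wherever $p=0$, and likewise for $p'$. Its second moment is at most $9K^2$. Let $\hat g$ be the average over a batch of size $m$, and put $\xi=\hat g-\nabla J(w)$.

The next iterate $w^+$ minimizes $\hat g\cdot(v-w)+K\|v-w\|_2^2$ over $v\in\calW$. By smoothness and Young's inequality,
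\[
J(w^+)-J(w)\le\hat g\cdot(w^+-w)+K\|w^+-w\|_2^2+\frac{\|\xi\|_2^2}{2K}.
\]
There is $w'\in\calW$, independent of the batch, with $\nabla J(w)\cdot(w-w')=G(w)$ and $\|w-w'\|_2^2\le2K^2$. Compare $w^+$ with $v=w+t(w'-w)$, where $t=\eps/(6K^4)$, and take expectations:
\[
\E[\Delta(w^+)\mid w]\le\Big(1-\frac tK\Big)\Delta(w)+2K^3t^2+\frac{9K}{2m}.
\]
Iterating gives $\E[\Delta(w_T)]\le e^{-tT/K}+2K^4t+9K^2/(2mt)\le\eps$. Finally, $\calL\le J+\eps=\Delta+\opt+3\eps$.
\end{proof}

\section{Learners and Local Search}\label{app:learners}

We prove Proposition~\ref{prop:learners}. Let $\tau=1/K$ and $\Gamma=\frac\tau2\mathbb Z\cap[-2,2]$. Every query value is within $\tau/4$ of a point of $\Gamma$. An answer is \emph{valid} if it is within $\tau$ of the true value.

\begin{proof}[Proof of Item 1]
A difference $F(u')-F(u)$ is a linear combination of three query values, with coefficients at most $2K$ in absolute value. So it can be estimated within $\tau/3$. Start at any state, and move to a neighbor whenever the estimated difference is at most $-2\tau/3$. Each move lowers $F$ by at least $\tau/3$, and $|F|\le K+1$, so there are $O(K^2)$ moves. The final state $u$ is locally optimal. Output $o_u$.
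\end{proof}

\begin{proof}[Proof of Item 2]
Let $\calQ$ contain every query that the learner can ask when its answers lie in $\Gamma$, along with its negative $-(\pi,\pi',r)=(\pi',\pi,-r)$. Then $\log|\calQ|\le\poly(K)$. Take $\Omega$ from Appendix~\ref{app:prelim} with $\zeta=\tau/16$. Put $\eta=\tau/8$ and $T=\lceil64(\ln|\Omega|+1)/\tau^2\rceil$.

A state is a list $u$ of $|u|\le T$ members of $\calQ$. Let $u(e)$ be the sum of their values, and define
\[
\Phi_e(u)=\eta\,u(e)+\ln\sum_{\omega\in\Omega}e^{-\eta u(\omega)}+\frac{\eta\tau|u|}4 .
\]
Padding the list to length $T$ with queries $(\pi,\pi,0)$ shows that $F_e=\Phi_e/(\eta T)$ has the form \eqref{eq:potential}, with $\beta=1$ and polynomially bounded $r_u$.

Let $\widehat Q_u$ be the mean of $Q(\omega)$ when $\omega$ is drawn with probability proportional to $e^{-\eta u(\omega)}$. Run the learner, answering each query $Q$ by a point of $\Gamma$ nearest to $\widehat Q_u$. This run does not depend on $e$. Let $o_u$ be its output. The neighbors of $u$ are the empty list and, if $|u|<T$, the lists obtained by appending $Q$ or $-Q$ for a query $Q$ of the run.

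Fix $e\in\calE$. Suppose first that $|u|=T$. By \eqref{eq:net},
\[
\ln\sum_\omega e^{-\eta u(\omega)}\ge-\eta\E_{\omega\sim\lambda_e}[u(\omega)]\ge-\eta\,u(e)-\frac{\eta\tau T}8 .
\]
Thus $\Phi_e(u)\ge\tau^2T/64\ge\ln|\Omega|+1$, while the empty list has $\Phi_e=\ln|\Omega|$.

Suppose next that $|u|<T$ and that some answer in the run is not valid. After a possible change of sign, its query satisfies $Q(e)-\widehat Q_u<-3\tau/4$. Query values lie in $[-2,2]$. By Hoeffding's lemma, appending $Q$ changes $\Phi_e$ by at most
\[
\eta\big(Q(e)-\widehat Q_u\big)+2\eta^2+\frac{\eta\tau}4\le-\frac{\tau^2}{32}.
\]
So if no neighbor lowers $\Phi_e$ by $\tau^2/32$ or more, all answers in the run are valid, and $\calL(o_u)\le\opt+\eps$.
\end{proof}

\begin{proof}[Proof of Item 3]
Assume that each batch has exactly $K$ queries. A state is a table $u\in\Gamma^{m\times K}$ of answers. It determines an output $o_u$ and queries $Q_{ij}$, where $Q_{ij}$ depends only on the rows before row $i$. Two states are neighbors if they differ in one entry. For $Q=(\pi,\pi',r)$ and $v\in\Gamma$ we use the quadratic score \cite{brier}
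\begin{align*}
\mathrm{sc}(Q,v)&=\frac{2-v}4\calL(\pi)+\frac{2+v}4\calL(\pi')-\frac v4\E_I[r(I)]+\frac{v^2}8\\
&=\frac{\calL(\pi)+\calL(\pi')}2-\frac{Q(e)^2}8+\frac{(v-Q(e))^2}8 ,
\end{align*}
which lies in $[-1/2,2]$. Let $b=\tau^2/(108K)$ and $\Phi(u)=\sum_{i,j}b^i\,\mathrm{sc}(Q_{ij},u_{ij})$. Dividing $\Phi$ by the total weight $K\sum_{i=1}^m b^i\le1$ gives a potential of the form \eqref{eq:potential} with $\beta=0$.

If $u_{ij}$ is not valid, replace it by a point of $\Gamma$ nearest to $Q_{ij}(e)$. Its term falls by at least $b^i(\tau^2-\tau^2/16)/8\ge b^i\tau^2/9$. The other terms in rows up to $i$ do not change. The later rows rise by at most $3K\sum_{i'>i}b^{i'}\le b^i\tau^2/18$. So if no neighbor lowers $\Phi$ by $b^m\tau^2/18$ or more, all answers are valid, and $\calL(o_u)\le\opt+\eps$.
\end{proof}

\section{Necessity and Limits}\label{app:necessity}

\begin{proof}[Proof of Proposition~\ref{prop:discretize}]
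Item 2 of Definition~\ref{def:benign} gives $|J|\le K+1$ and $\|\nabla J\|_2\le3K$. By John's theorem we can choose affine coordinates on the affine hull of $\calW_0$ in which $\calW_0$ contains the unit ball and lies in the concentric ball of radius $K$. This leaves $G$ unchanged. The linear map back to the old coordinates has norm at most $K$. So some $K_1=\poly(K)\ge1$ bounds $|J|$, $\|\nabla J\|_2$ and the Lipschitz constant of $\nabla J$ in the new coordinates.

Put $\eta=1/(4K^2K_1)$ and
\[
\varphi(x)=\frac{2K_1+2}{\eta^2}\,\mathrm{dist}\big(x,(1-\eta)\calW_0\big)^2,\qquad \Phi=J+\varphi .
\]
The function $\varphi$ is convex, vanishes at $0$, and has a $\poly(K)$-Lipschitz gradient. The set $\{\varphi\le2K_1+2\}$ is the $\eta$-neighborhood of $(1-\eta)\calW_0$, so it lies in $\calW_0$.

Take a grid of mesh $h=1/\poly(K)$ that divides the period. The states are the grid points with $\varphi\le2K_1+2$, with $\vartheta$ taken modulo the period. State $w$ has potential $\Phi(w)$ and output $p(w)$. Its neighbors are the origin and the states adjacent to it along a coordinate axis. The potential has the form \eqref{eq:potential} with the same $\beta$ as $J$.

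Suppose that no neighbor of $w=(x,\vartheta)$ lowers $\Phi$ by $h^2$ or more. Comparing with the origin gives $\varphi(x)\le2K_1+1$. For small enough $h=1/\poly(K)$, all adjacent grid points are then states. Smoothness gives $\|\nabla\Phi(w)\|_2\le\sigma$ with $\sigma=h\cdot\poly(K)$. For $x'\in\calW_0$, convexity gives $\nabla\varphi(x)\cdot((1-\eta)x'-x)\le0$. Hence
\[
\nabla_xJ\cdot(x-x')=\nabla_x\Phi\cdot(x-x')+\nabla\varphi\cdot(x'-x)\le2K\sigma+\eta K\|\nabla\varphi\|_2\le2K\sigma+\eta K(K_1+\sigma).
\]
So $G(w)\le1/(4K)+(2K+2)\sigma$, which is at most $1/K$ for small enough $h=1/\poly(K)$. Therefore $\calL(p(w))\le\opt+\eps$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:blackbox}]
If benign generators exist, run policy gradient as in Theorem~\ref{thm:main} with $\eps=1/(8q)$ and draw one solution. Its expected excess cost is at most $1/(2q)$, so it is optimal with probability at least $1/2$.

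Conversely, repeat the given algorithm $\lceil\log_2|\calE|\rceil+1$ times and keep the cheapest output. By a union bound, some choice of the random bits succeeds in every environment. Fix this choice and a solution $s_0$. A query answered within $1/(3q)$ reveals $L(s)-L(s_0)$ exactly. For each of the $q+1$ possible values of $L(s_0)$, simulate the algorithm up to its budget of oracle calls, taking $s_0$ as the output if the simulation fails. Compare the outputs with $s_0$ and return the cheapest. This is a learner, and Theorem~\ref{thm:main} applies.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:limits}]
\emph{Item 1.} Let $S=[2^n]\times\{0,1\}$. For a hidden $a\in[2^n]$ put
\[
L_a(j,0)=\tfrac12+\tfrac12\one[j\le a],\qquad L_a(j,1)=\one[j\ne a].
\]
Binary search, comparing $(j,0)$ with $(1,0)$, finds the optimal solution $(a,1)$ with $n$ queries.

Consider a positive $(1/4,K)$-local search. Let $F_a^\circ(u)=F_a(u)+\pi_u(a,1)$ be the potential obtained when the cost of $(a,1)$ is raised to $1$. Since $\beta=0$, this is nondecreasing in $a$, with total increase at most $1/2$. The same holds for $V(a)=\min_uF^\circ_a(u)$. So there is a set $A$ of at least $2^n/K$ indices on which $V$ varies by at most $1/(2K)$. Let $u$ minimize $F^\circ_{\max A}$. For every $a\in A$,
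\[
F_a(u)\le F_a^\circ(u)\le V(\max A)\le V(a)+\frac1{2K}.
\]
For all but $2K^2$ values of $a$, every neighbor $u'$ of $u$ has $\pi_{u'}(a,1)<1/(2K)$. For such $a\in A$ we get $F_a(u')>V(a)-1/(2K)\ge F_a(u)-1/K$, so $u$ is locally optimal. Then $o_u$ has loss at most $1/4$ and must put mass at least $1/2$ on $(a,1)$. This can hold for at most two values of $a$. Hence $2^n/K\le2K^2+2$. Proposition~\ref{prop:discretize} transfers the bound to generators.

\emph{Item 2.} Let $S=2^{-n}\mathbb Z\cap[0,1]$, and let the costs be all $1$-Lipschitz functions $S\to[0,1]$. They have $\zeta$-nets of size $2^{O(1/\zeta)}$. Comparing $O(1/\eps)$ evenly spread solutions with a fixed one gives a one-round learner.

Let $m\le2^{n-1}$ be a power of two with $m<1/(4\eps)$. Let $T_i$ be the tent function of height $1/(2m)$ on $[(i-1)/m,i/m]$. For $c\in[-1,1]^m$, let $J_c$ be the objective under the cost $L_c=1/2+\sum_ic_iT_i$. Let $w$ minimize $J_0$. The map $c\mapsto\nabla J_c(w)-\nabla J_0(w)$ is linear. If $\dim\calW<m$, its kernel contains some $c$ with $\|c\|_\infty=1$. Then $G(w)=0$ under both $L_c$ and $L_{-c}$. However, the excess losses of $p(w)$ under these two costs sum to $\max L_c-\min L_c\ge1/(2m)>2\eps$. This contradicts Definition~\ref{def:benign}, so $\dim\calW\ge m$.
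\end{proof}

\section{Linear Costs}

\begin{proof}[Proof of Theorem~\ref{thm:linear}]
We use the entropy-regularized fast component of \cite{cfkkt}, and place the slow component on a barycentric spanner \cite{spanner}. Fix an instance $I$. Let $S_I$ be a maximal set of solutions whose features are pairwise more than $\eps/4$ apart. It contains an $\eps/4$-optimal solution, and $\ln|S_I|\le H$ for $H=d\ln(1+8B/\eps)$.

Choose at most $d+1$ members of $S_I$ whose features form a simplex of maximum volume in the affine hull of $\psi(S_I,I)$. Let $\nu$ be uniform on them. By Cramer's rule, every point of $\psi(S_I,I)$ has barycentric coordinates in $[-1,1]$. So every affine function $\Delta$ of the features satisfies
\begin{equation}\label{eq:spanner}
\max_{S_I}\Delta-\min_{S_I}\Delta\le2(d+1)\sqrt{\var_\nu[\Delta]}.
\end{equation}

Put $\lambda=\eps/(4H)$ and $b=\eps/(4B)$. For $\|w\|_2\le1$, let $\widehat L(s)=c+w\cdot\psi(s,I)$ and $\Delta=\widehat L-L$. Define distributions on $S_I$ by
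\[
\phi_w(s)\propto e^{-\widehat L(s)/\lambda},\qquad
\nu_w(s)=\nu(s)\Big(1-\frac{\widehat L(s)-\E\nolimits_\nu[\widehat L]}{4B}\Big)\ge\frac{\nu(s)}2 .
\]
The generator and the regularizer are
\[
p(\cdot;I;w)=(1-b)\phi_w+b\nu_w,\qquad
r(w;I)=(1-b)\lambda\sum_s\phi_w(s)\ln\phi_w(s)+\frac b{8B}\var_\nu[\widehat L].
\]
Then $|r|\le\eps$. The first two derivatives of $\ln\phi_w$ and $\ln\nu_w$, on their supports, are bounded by $\poly(B,1/\lambda)$. This gives Item 2 of Definition~\ref{def:benign}.

We differentiate in the direction $w-\theta$. The fast part $\E_{\phi_w}[L+\lambda\ln\phi_w]$ has derivative $\var_{\phi_w}[\Delta]/\lambda\ge0$. The slow part $\E_{\nu_w}[L]+\var_\nu[\widehat L]/(8B)$ equals $\var_\nu[\Delta]/(8B)$ plus a constant, so its derivative is $\var_\nu[\Delta]/(4B)$. Averaging over instances,
\[
G(w)\ge\nabla J(w)\cdot(w-\theta)\ge\frac b{4B}\E_I\big[\var_\nu[\Delta]\big].
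\]
The Gibbs variational principle gives $\E_{\phi_w}[\widehat L]\le\min_{S_I}\widehat L+\lambda H$. With \eqref{eq:spanner} and Jensen's inequality,
\[
\calL(w)-\opt\le\frac\eps4+b+\lambda H+2(d+1)\sqrt{\frac{4B\,G(w)}b}.
\]
The right side is at most $\eps$ once $G(w)\le b\eps^2/(256B(d+1)^2)$.
\end{proof}

\section{Applications to Combinatorial Problems}\label{app:apps}

\subsection{Makespan Scheduling}

Let the job sizes be $p_1,\dots,p_n\in\{0,\dots,q\}$ with $q\le\poly(n)$, and let $\Sigma$ be their sum. The cost is the makespan divided by $nq$. Compare the schedule that uses a single machine with the one that moves only job $j$ to a second machine. This reveals $d_j=\min\{p_j,\Sigma-p_j\}$. The learner outputs an optimal schedule for the sizes $d$.

If no job exceeds $\Sigma/2$, then $d=p$. Otherwise let $p_j>\Sigma/2$. Then $d_i=p_i$ for $i\ne j$, and $d_j=\sum_{i\ne j}p_i$. An optimal schedule for $d$ has makespan $d_j$, so only jobs of size zero share the machine of $j$. Its true makespan is $p_j$, which is optimal. This is a one-round learner, and the first part of Theorem~\ref{thm:main} applies.

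For the dimension bound, restrict to schedules $s\in\{\pm1\}^n$ on two machines. Let $p$ be the indicator of a set $A$ of size $2k>0$. The makespan is $k+\frac12|\sum_{j\in A}s_j|$, whose Fourier expansion involves only subsets of $A$. Its coefficient at $A$ is a nonzero multiple of
\[
\sum_{i=0}^{2k}(-1)^i\binom{2k}i|2k-2i|=4(-1)^{k-1}\binom{2k-2}{k-1}\ne0 .
\]
The identity holds because the centered second difference of $i\mapsto|2k-2i|$ is $4$ at $i=k$ and zero elsewhere. By triangularity, these $2^{n-1}-1$ cost functions are linearly independent.

\subsection{Set Cover}

There are $m\le\poly(n)$ elements. Element $i$ belongs to the sets indexed by a hidden nonempty $A_i\subseteq[n]$. Instance $I$ gives each set a price in $[0,1]$. For $s\subseteq[n]$, let $c_I(s)$ be the total price and $U(s)=|\{i:A_i\cap s=\emptyset\}|$. The cost is $(c_I(s)+2U(s))/(n+2m)$, and its minimizers are the cheapest covers. A query that compares $s$ with $[n]$, and uses $r$ to cancel the prices, reveals $U(s)$.

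We recall the reconstruction of \cite{coverage}. For $B\subseteq[t]$, let $N_t(B)=|\{i:A_i\cap[t]=B\}|$. Then
\[
U([t]\setminus B)=\sum_{B'\subseteq B}N_t(B').
\]
The support of $N_t$ lies among the at most $2m$ sets $B$ and $B\cup\{t\}$ with $N_{t-1}(B)>0$. Taking these in order of size, one query each determines $N_t$. After at most $2mn$ queries the learner knows $N_n$, hence $U$, and outputs a policy that is optimal on every instance. The second part of Theorem~\ref{thm:main} applies.

For the dimension bound, fix an instance and take all $A_i$ equal to one set $A$. The $2^n-1$ functions $s\mapsto\one[A\cap s=\emptyset]$ are distinct monomials in the variables $\one[j\notin s]$, so they are linearly independent.

\subsection{Satisfiability}

Let the hidden clause weights $\theta_j\ge0$ sum to $1$, and let $\psi_j(s,I)$ indicate that the assignment $s$ violates clause $j$ of the formula $I$. The violated weight is $\theta\cdot\psi(s,I)$, so Theorem~\ref{thm:linear} applies with $d=m$ and $B=\sqrt m$.

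For $a\in\{0,1\}^n$, consider the formula that repeats the clause violated only by $a$. Its cost is $\one[s=a]$. These functions span dimension $2^n$, which rules out the bilinear assumption.

Finally, suppose that the formula is hidden. For $a\in\{0,1\}^n$ take $n$ clauses of equal weight, where clause $i$ is violated exactly when $i$ is the first position at which $s$ differs from $a$. The cost is $0$ at $a$ and $1/n$ elsewhere. For uniformly random $a$, an algorithm with $T$ oracle calls finds $a$ with probability at most $(T+1)2^{-n}$. By Corollary~\ref{cor:blackbox}, this problem has no benign generators.

\end{document}
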